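# HOW LONG CAN A MAXIMUM LIKELIHOOD TREE BE? BOUNDS FROM PAIRWISE DISTANCES FOR ANY NUMBER OF LEAVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the solution of Hill, Roch and Rodriguez to the 3-leaf maximum likelihood problem for the CFN model, no fitted branch is longer than the estimated distance between two taxa that it separates. We show that this inequality holds for all alignments, on any number of taxa, if and only if the reversible substitution model is fully symmetric. We then bound the total amount of change on the fitted tree. Suppose that the sequences can be linked by steps which each alter at most a fraction $\delta$ of the sites. If the stationary distribution is uniform, every maximum likelihood tree has parsimony score within a factor $1+O(1/\log(1/\delta))$ of the minimum. The bound does not depend on the number of taxa or sites, and its order is sharp. For every non-uniform stationary distribution, the worst-case factor stays bounded away from $1$ as $\delta\to0$.

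## 1. Introduction and preliminaries

This paper studies what the pairwise distances of an alignment imply about its maximum likelihood (ML) tree. Likelihood can be maximized at very long or infinite branch lengths, and one would like to know in advance when this is impossible.

For three taxa the matter is well understood. Parks and Goldman [8] used distance estimates to predict zero and infinite branches under the Jukes–Cantor model. Hill, Roch and Rodriguez [6] solved the 3-leaf problem for the Cavender–Farris–Neyman (CFN) model and proved the corresponding predictions. Their solution is a function of the three pairwise distances. Hobolth and Wiuf [7] showed that the agreement between likelihood and pairwise estimation ends at four taxa.

However, all rows of [6, Table 1] share a feature that makes sense for any number of leaves: *a fitted branch is never longer than a pairwise distance measured across it.* We ask whether this persists for larger trees and other models, and how far the total length of the fitted tree can be controlled in the same way.

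The second question leads to parsimony. The known links between ordinary ML and parsimony [2, 11, 9] require branch lengths that shrink as the number of taxa grows. We remove this requirement, find the exact order of the error, and identify the models for which the link breaks down.

The rest of this section fixes the model and recalls one tool. The results are stated in Section 2, compared with earlier work in Section 3, and proved in Section 4.

### 1.1. Data and model of evolution

Fix $q\ge2$ and a rate matrix $Q$ on $[q]$ with positive off-diagonal entries. We assume that $Q$ is reversible with respect to $\pi$ and that $-\sum_i\pi_iQ_{ii}=1$. Put
$$P_t=\exp(tQ),\qquad P_\infty(i,j)=\pi_j,\qquad K_t(i,j)=P_t(i,j)/\pi_j=K_t(j,i).$$
The model is *fully symmetric* if all off-diagonal entries of $Q$ are equal. This gives the CFN model for $q=2$ and the Jukes–Cantor model for $q=4$. The letters $c,C$ denote positive constants that depend only on $Q$ and may change between occurrences. The same holds for constants implicit in $O(\cdot)$ and $\asymp$.

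Let $T$ be a tree with branch lengths $d_e\in[0,\infty]$ whose vertex set contains the taxa $[n]$. An assignment $y$ of states to its vertices has probability
$$\prod_v\pi(y_v)\prod_{uv\in E(T)}K_{d_{uv}}(y_u,y_v).$$
We write $p_T$ for the marginal distribution on the taxa.

An *alignment* consists of sequences $X_1,\dots,X_n:[N]\to[q]$. No assumption is made about how it was generated. Evaluating at a uniformly random site $\iota\in[N]$ turns each sequence into a random variable. For $[q]$-valued random variables put $\rho(U,V)=\mathbb P[U\ne V]$. On sequences this is the normalized Hamming distance.

### 1.2. The maximum likelihood problem

The log-likelihood per site is $\ell(T)=\mathbb E\log p_T(X_1,\dots,X_n)$. An *ML tree* is an unrooted binary tree with leaf set $[n]$ that maximizes $\ell$ over topologies and branch lengths. One exists by compactness.

An ML tree also maximizes $\ell$ among all the trees of Section 1.1. Indeed, $p_T$ is unchanged by deleting unlabelled leaves, suppressing unlabelled vertices of degree two, and inserting edges of length zero.

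### 1.3. Completing the data

A *completion* on $T$ is a family $Y=(Y_v)$ of $[q]$-valued random variables, jointly distributed with $\iota$, such that $Y_a=X_a$ for every taxon $a$. The *posterior completion* draws $Y$ from the model conditioned on column $\iota$. Write $S(U)=-\mathbb E\log\pi(U)$, and let $H$ denote entropy. The information inequality, applied at each site, gives the standard bound behind the EM algorithm.

**Lemma 1.1.** For every completion,
$$\ell(T)\ \ge\ -\sum_vS(Y_v)+\sum_{uv\in E(T)}\mathbb E\log K_{d_{uv}}(Y_u,Y_v)+H(Y\mid\iota). \tag{1.1}$$
If $\ell(T)>-\infty$, equality holds for the posterior completion.

## 2. Main results: branch lengths and total length

### 2.1. Key definitions and notation

For $[q]$-valued random variables $U,V$ define
$$G(U,V)=\max_{t\in[0,\infty]}\mathbb E\log K_t(U,V),$$
$$w(U,V)=S(V)-G(U,V)=\min_{t\in[0,\infty]}\mathbb E[-\log P_t(U,V)]\ge0.$$
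An optimal $t$ is a *fitted distance* for $(U,V)$. Let $D_{ab}$ be the largest fitted distance for $(X_a,X_b)$. In the fully symmetric case it is the usual correction
$$D_{ab}=-\tfrac{q-1}{q}\log\Big(1-\tfrac{q}{q-1}\rho(X_a,X_b)\Big), \tag{2.1}$$
with $D_{ab}=\infty$ when $\rho(X_a,X_b)\ge1-1/q$. Let $\operatorname{mst}(D)$ be the minimum $D$-length of a spanning tree on $[n]$.

Let $\mathcal P(T)$ be the parsimony score of $T$ per site, and let $\mathcal P^*$ be its minimum over topologies. An alignment is *$\delta$-connected* if the pairs with $\rho(X_a,X_b)\le\delta$ form a connected graph on $[n]$. Define
$$R(\delta)=\sup \mathcal P(T)/\mathcal P^*,$$
where the supremum runs over all $n$ and $N$, all $\delta$-connected alignments with $\mathcal P^*>0$, and all their ML trees $T$.

### 2.2. Statement of main results

**Theorem 2.1 (Branch lengths).** If the model is fully symmetric, then every ML tree of every alignment satisfies
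$$d_e\le D_{ab}\qquad\text{whenever the edge }e\text{ separates the taxa }a\text{ and }b. \tag{2.2}$$
For every other model there is an alignment all of whose ML trees violate (2.2).

**Corollary 2.2.** Let the model be fully symmetric, and suppose that the pairs with $D_{ab}<\infty$ form a connected graph on $[n]$. Then every ML tree has finite branch lengths, and
$$\sum_ed_e\le2\operatorname{mst}(D),\qquad \mathcal P(T)\le4\mathcal P^*.$$

**Theorem 2.3 (Total length).** There are $c,C,\delta_0>0$, depending only on $Q$, such that the following hold for $0<\delta\le\delta_0$.

(i) If $\pi$ is uniform, then
$$1+\frac{c}{\log(1/\delta)}\le R(\delta)\le1+\frac{C}{\log(1/\delta)}.$$

(ii) If $\pi$ is not uniform, then $R(\delta)\ge1+c$.

(iii) If the model is fully symmetric, then every ML tree of a $\delta$-connected alignment satisfies
$$\mathcal P^*\le\sum_ed_e\le\Big(1+\frac{C}{\log(1/\delta)}\Big)\mathcal P^*.$$

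| Model | (2.2) for all data | $R(\delta)-1$ as $\delta\to0$ |
|---|---|---|
| Fully symmetric | yes | $\asymp1/\log(1/\delta)$ |
| Uniform $\pi$, unequal rates | no | $\asymp1/\log(1/\delta)$ |
| Non-uniform $\pi$ | no | bounded away from $0$ |

Table 1. The three classes of models in Theorems 2.1 and 2.3.

## 3. Discussion of novel contribution

The first half of Theorem 2.1 follows quickly from an idea of Friedman, Ninio, Pe'er and Pupko [5], whose structural EM algorithm maximizes the right side of (1.1) by a spanning tree computation. We have not seen (2.2) stated, but the mechanism is theirs. Equality occurs in rows 2–4 of [6, Table 1]. It is essential that the topology be optimized. If $X_1=X_3\ne X_2=X_4$, then on the topology $12|34$ the inequality would force all branch lengths to vanish.

The connectivity condition of Corollary 2.2 is not necessary for finiteness, and no condition on $D$ alone can be both necessary and sufficient. Consider the CFN alignment with the six columns
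$$({+}{+}{+}{+}),\ ({-}{+}{+}{+}),\ ({+}{-}{+}{+}),\ ({+}{+}{-}{+}),\ ({+}{+}{+}{-}),\ ({+}{+}{+}{-}).$$
Here $D_{a4}=\infty$ for $a\le3$, and the other distances are finite. By (2.2), only the branch leading to taxon 4 can be infinite.

Write $\theta_a=\exp(-2d_a)$. The star with $\theta_1=\theta_2=\theta_3=1/\sqrt3$ fits the split frequencies of the first three taxa exactly. Attaching taxon 4 to its center with $\theta_4=0$ therefore gives a best tree among those in which this branch is infinite. The posterior mean at the center is $1/\sqrt3$ given $({-}{+}{+})$, and is some $z<1$ given $({+}{+}{+})$. Hence $\partial\ell/\partial\theta_4=(\sqrt3-z)/6>0$ at this tree, and every ML tree is finite.

Now take each column twice, once with each state for taxon 4. The distances do not change. But the star with $\theta_4=0$ now fits all split frequencies exactly, so every ML tree has an infinite branch.

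Felsenstein [2] observed that likelihood reduces to parsimony as the rate of change tends to zero. Tuffley and Steel [11] proved that the two agree after enough constant sites are appended. Roch [9] obtained a factor $1+O(\varepsilon)$ for CFN by appending $\max(2n,N)^{1/\varepsilon}$ constant sites. In these results the whole tree is short. A $\delta$-connected alignment, in contrast, may require arbitrarily many changes at every site.

Steel and Penny [10] did treat dense sampling, under the fully symmetric model, for the variant of likelihood that maximizes over ancestral states. That variant is a Steiner tree problem [1]. Foroughmand-Araabi and Goliaei [3] recently showed that its loss is within a factor two of the ordinary one, by bounding the posterior entropy by the loss.

Two further ingredients are needed for Theorem 2.3(i). First, at an ML tree the posterior entropy is smaller than the loss by a factor of order at least $\log(1/\delta)$ (Lemma 4.3). Second, a change on an edge of length $x$ costs about $\log(1/x)$, which can vary by an unbounded factor within one tree. Comparing total costs is therefore insufficient, and we compare the two trees at each scale separately (Proposition 4.5).

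Since $\mathcal P^*\le\operatorname{mst}(D)$ in the fully symmetric case, part (iii) improves the factor $2$ of Corollary 2.2 to $1+o(1)$ for dense data. For $q\ge3$ the factor cannot be exactly $1$ (Remark 4.7). We do not know whether $\sum_ed_e\le\operatorname{mst}(D)$ always holds for CFN, and we do not claim that the constants $2$ and $4$ are optimal.

## 4. Proof of the main results

Section 4.1 treats the replacement of one edge of an ML tree, and Section 4.2 the replacement of many. Sections 4.3 and 4.4 construct the counterexamples. Throughout,
$$\lambda(x)=1+\log(1/x),\qquad\phi(x)=x\lambda(x),\qquad\phi(0)=0.$$
The function $\phi$ is increasing on $[0,1]$.

### 4.1. Replacing one edge

We need the following estimates, which are proved in Appendix A.

**Lemma 4.1 (Two sequences).** Let $x=\rho(U,V)$, and let $t$ be a fitted distance for $(U,V)$. Then
$$\min(t,1)\asymp x,\qquad|w(U,V)-\phi(x)|\le Cx,\qquad w(U,V)\asymp\phi(x).$$

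From now on $T$ denotes an ML tree and $Y$ its posterior completion. Put $x_e=\rho(Y_u,Y_v)$ for $e=uv$. Since $Y$ extends the observed column,
$$\mathcal P(T)\le\sum_ex_e. \tag{4.1}$$

**Lemma 4.2 (One edge).** For each edge $e=uv$, the length $d_e$ is a fitted distance for $(Y_u,Y_v)$. If $e$ separates $a$ and $b$, then
$$G(Y_u,Y_v)\ge G(X_a,X_b). \tag{4.2}$$

*Proof.* Obtain $T'$ from $T$ either by changing $d_e$, or by replacing $e$ with an edge $ab$ of length $D_{ab}$. Apply Lemma 1.1 to both trees with the same $Y$. The right sides of (1.1) differ in one edge term, and equality holds for $T$. Since $\ell(T')\le\ell(T)$, that term cannot increase. □

### 4.2. Replacing many edges

Deleting several edges may cut interior vertices off from all taxa. Their entropy is then lost from (1.1), so we first show that it is small.

**Lemma 4.3 (Entropy of a vertex).** Let $v$ be an interior vertex with distinct neighbors $u_1,u_2$, and put $x_k=x_{vu_k}$. Then
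$$H(Y_v\mid Y_{u_1},Y_{u_2})\le C(x_1+x_2).$$

*Proof.* Let $\Omega=\{Y_{u_1}=Y_{u_2}\ne Y_v\}$. We claim that $\mathbb P[\Omega]\le Cx_1x_2$. This is clear if $x_1x_2=0$. Otherwise the lengths $t_k=d_{vu_k}$ are positive, and we may define
$$\Psi_j=\prod_{k=1}^2\frac{P_{t_k}(j,Y_{u_k})}{P_{t_k}(Y_v,Y_{u_k})},\qquad j\in[q].$$
Adding $s$ to the length of the third edge at $v$ multiplies the probability of column $\iota$ by $\mathbb E[\sum_jP_s(Y_v,j)\Psi_j\mid\iota]$. The derivative of $\ell$ at $s=0$ is nonpositive, and $\Psi_{Y_v}=1$. Therefore
$$\mathbb E\sum_{j\ne Y_v}Q(Y_v,j)\Psi_j\le-\mathbb E\,Q(Y_v,Y_v)\le C.$$
On $\Omega$, the term $j=Y_{u_1}$ is at least $c/(\min(t_1,1)\min(t_2,1))$. By Lemmas 4.1 and 4.2 this is at least $c/(x_1x_2)$, which proves the claim.

If $Y_{u_1}=Y_{u_2}$ and $\Omega$ fails, then $Y_v=Y_{u_1}$. The remaining cases have total probability at most $x_1+x_2$. Thus
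$$H(Y_v\mid Y_{u_1},Y_{u_2})\le H(\mathbf 1_\Omega)+(x_1+x_2)\log q.$$
Finally, $H(\mathbf 1_\Omega)\le2\sqrt{\mathbb P[\Omega]}\le C(x_1+x_2)$. □

**Lemma 4.4 (Many edges).** Assume that $\pi$ is uniform, and let $F\subseteq E(T)$. Let $\Gamma$ be a graph on the taxa and some new vertices, in which each vertex $z$ carries a sequence $Z_z:[N]\to[q]$, with $Z_a=X_a$ for taxa. Suppose that all taxa lie in one component of $(T-F)\cup\Gamma$. Then there is a set $F'$ with $F\subseteq F'\subseteq E(T)$ and
$$\sum_{e\in F'}\big(\phi(x_e)-Cx_e\big)\le\sum_{zz'\in E(\Gamma)}w(Z_z,Z_{z'}).$$

*Proof.* Let $W$ be the set of vertices in components of $T-F$ that contain no taxon. Let $F'$ consist of $F$ and all edges meeting $W$. Deleting $W$ and $F'$ leaves a forest, which can be extended to a tree $T'$ by edges of $\Gamma$. Give each new edge a fitted distance as its length. Complete $T'$ by $Y$ on the old vertices and $Z$ on the new ones.

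For uniform $\pi$ and fitted lengths, the right side of (1.1) equals $-\log q$, minus the sum of $w$ over the edges, plus the entropy term. Each $Z_z$ is a function of $\iota$, and $w\ge0$. Hence $\ell(T')\le\ell(T)$ gives
$$\sum_{uv\in F'}w(Y_u,Y_v)-H\big(Y_W\mid Y_{V(T)\setminus W},\iota\big)\le\sum_{zz'\in E(\Gamma)}w(Z_z,Z_{z'}).$$
Root $T$ at a leaf, and order $W$ so that children precede parents. By the chain rule, the entropy above is at most the sum over $v\in W$ of the entropy of $Y_v$ given the states of its two children. By Lemma 4.3 this is at most $C\sum_{e\in F'}x_e$. Lemma 4.1 completes the proof. □

**Proposition 4.5 (Comparison at every scale).** Assume that $\pi$ is uniform and that the alignment is $\delta$-connected. If $\delta$ is small enough, then $\max_ex_e\le C\delta$ and
$$\sum_ex_e\le\Big(1+\frac{C}{\log(1/\delta)}\Big)\mathcal P^*.$$

*Proof.* Each edge separates some pair of taxa with $\rho\le\delta$. Since $G=\log q-w$, Eq. (4.2) and Lemma 4.1 give $\phi(x_e)\le C\phi(\delta)$. For $1\le s\le1/\delta$ we have $\phi(s\delta)\ge s\phi(\delta)/(1+\log s)$. It follows that $x_e\le\Delta:=C\delta$. Take $\delta$ small enough that $\Delta<1$, and put $L=\lambda(\Delta)$.

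Let $T^*$ be a most parsimonious binary tree, with optimal sequences $Z_z$ at its vertices. For an edge $f=zz'$ put $y_f=\rho(Z_z,Z_{z'})$, so that $\sum_fy_f=\mathcal P^*$. Let $a(z)$ be a taxon whose sequence is nearest to $Z_z$, with $a(z)=z$ for leaves. Put
$$r_z=\rho(Z_z,X_{a(z)}),\qquad m_f=y_f+r_z+r_{z'}.$$

**Claim 1.** $\sum_fm_f\le4\mathcal P^*$.

*Proof of Claim 1.* We use a standard averaging argument (cf. [3, Eq. (11)]). Root $T^*$ at a leaf. An interior vertex $z$ with children $z_1,z_2$ satisfies $2r_z\le y_{zz_1}+r_{z_1}+y_{zz_2}+r_{z_2}$. Summing gives $\sum_zr_z\le\mathcal P^*$. The claim follows because degrees are at most three. □

**Claim 2.** For $0<t<\Delta$, put $F_t=\{e:x_e>t\}$. Then
$$\Big(1-\frac CL\Big)\sum_{e\in F_t}\phi(x_e)\le\sum_{f:\,y_f>t}\big(\phi(y_f)+Cy_f\big)+C\phi(t)\Big(\#\{f:m_f>t\}+|F_t|\Big). \tag{4.3}$$

*Proof of Claim 2.* Call an edge $f$ of $T^*$ *heavy* if $m_f>t$, and *light* otherwise. Let $\Gamma_0$ consist of the heavy edges, together with an edge from $z$ to $a(z)$ for each interior endpoint $z$ of a heavy edge that has $r_z\le t$. The *shortcut* of a light edge $zz'$ is the pair $a(z)a(z')$. Its Hamming length is at most $t$.

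The graph $\Gamma_0$ and all the shortcuts together connect the taxa. To see this, follow a path of $T^*$ between two leaves and replace each light edge by its shortcut. Where a heavy edge meets a light edge at $z$, we have $r_z\le t$, so the edge from $z$ to $a(z)$ is available.

The taxa lie in at most $|F_t|+1$ components of $(T-F_t)\cup\Gamma_0$. Hence at most $|F_t|$ shortcuts suffice to join these components. Add them to $\Gamma_0$ to form $\Gamma$.

Apart from the edges $f$ with $y_f>t$, the graph $\Gamma$ has at most $3\#\{f:m_f>t\}+|F_t|$ edges. Each of these has Hamming length at most $t$, and so has $w\le C\phi(t)$. Now apply Lemmas 4.4 and 4.1. For small $\delta$, every edge of $T$ satisfies
$$\phi(x_e)-Cx_e\ge(1-C/L)\phi(x_e)\ge0,$$
so the terms in $F'\setminus F_t$ may be dropped. □

Integrate (4.3) over $(0,\Delta)$ against the measure $\mu(dt)=dt/(t\lambda(t)^2)$. This measure satisfies
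$$\mu((0,x))=\frac1{\lambda(x)}\quad(0<x\le1),\qquad\int_0^{\min(m,\Delta)}\phi\,d\mu=\int_0^{\min(m,\Delta)}\frac{dt}{\lambda(t)}\le\frac mL.$$
Thus the term $\phi(x_e)$ on the left integrates to exactly $x_e$, and the term $\phi(y_f)+Cy_f$ integrates to at most $(1+C/L)y_f$. Using Claim 1,
$$\Big(1-\frac CL\Big)\sum_ex_e\le\Big(1+\frac CL\Big)\mathcal P^*+\frac CL\Big(4\mathcal P^*+\sum_ex_e\Big).$$
Since $L\asymp\log(1/\delta)$, rearranging proves the proposition. □

### 4.3. Alignments on which likelihood and parsimony disagree

**Lemma 4.6 (Uniform $\pi$).** If $\pi$ is uniform, then $R(\delta)\ge1+c/\log(1/\delta)$ for all small $\delta$.

*Proof.* Let $\varepsilon,\eta$ be positive rationals with $\varepsilon\to0$ and $\eta\log(1/\varepsilon)\to1$. On four taxa, give each of the columns $2111$, $1121$ and $2211$ frequency $\varepsilon$. Give $2121$ frequency $(1+\eta)\varepsilon$, and let all other columns be $1111$. This alignment is $5\varepsilon$-connected. The topology $13|24$ has parsimony score $(5+\eta)\varepsilon$, and the other two have score at least $(5+2\eta)\varepsilon$. It therefore suffices to show that no ML tree has topology $13|24$.

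By Proposition 4.5 and Lemmas 4.1 and 4.2, all ML branch lengths are $O(\varepsilon)$. Write them as $\varepsilon s_k/|Q_{11}|$, with $s_5$ on the interior edge, and put $\kappa=\varepsilon Q_{12}/|Q_{11}|$. Uniformly for bounded $s$,
$$q\,p_T(1111)=1-\varepsilon\textstyle\sum_ks_k+O(\varepsilon^2),$$
$$q\,p_T(2111)=\kappa(s_1+O(\varepsilon)),\qquad q\,p_T(1121)=\kappa(s_3+O(\varepsilon)).$$
On the topology $13|24$,
$$q\,p_T(2121)=\kappa(s_5+O(\varepsilon)),\qquad q\,p_T(2211)=\kappa^2(s_1s_2+s_3s_4+O(\varepsilon)).$$
The last two formulas hold on $12|34$ after exchanging taxa 2 and 3.

Put $\Lambda=\kappa^{-(5+\eta)}\exp\big((\ell+\log q)/\varepsilon\big)$, an increasing function of $\ell$. On $13|24$,
$$\Lambda\le s_1s_3s_5(s_1s_2+s_3s_4)\exp\big(-\textstyle\sum_ks_k\big)+o(1)\le4\exp(-5)+o(1).$$
For the last step, use $s_1s_2+s_3s_4\le\max(s_1,s_3)(s_2+s_4)$ and maximize each factor separately. On $12|34$ with $s=(2,0,2,0,1)$,
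$$\Lambda=(16\exp(-5)+o(1))\,\kappa^\eta\to16\exp(-6)>4\exp(-5).\qquad\square$$

**Remark 4.7.** The same expansion shows that $\sum_ed_e>\operatorname{mst}(D)$ is possible for the fully symmetric model with $q\ge3$. Give $2113$ frequency $\varepsilon$ and $1122$ frequency $\eta\varepsilon$, where $\eta\log(1/\varepsilon)\to1/4$, and let the other columns be $1111$. Then $\operatorname{mst}(D)\le(2+\eta)\varepsilon+O(\varepsilon^2)$.

Define $\Lambda$ with $2+\eta$ in place of $5+\eta$. On $12|34$ we have $\Lambda\le s_1s_4\exp(-\sum_ks_k)+o(1)\le\exp(-2)+o(1)$. On $14|23$, the leading coefficient for $2113$ is $s_1s_4+s_1s_5+s_4s_5$. There $s=(\frac23,\eta,0,\frac23,\frac23)$ gives $\Lambda\to\frac43\exp(-\frac94)>\exp(-2)$. So no ML tree has topology $12|34$, and $\sum_ed_e\ge\sum_ex_e\ge\mathcal P(T)=(2+2\eta)\varepsilon$.

**Lemma 4.8 (Non-uniform $\pi$).** If $\pi$ is not uniform, then $R(\delta)\ge1+c$ for all $\delta>0$.

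*Proof.* Say $g=\log(\pi_2/\pi_1)>0$. Fix a small $\eta>0$, let $N$ be large, and put $k=\lceil\eta N\rceil$ and $M=2N-k$. For taxa $j=0,\dots,M$ and sites $i\in[N]$, set
$$X_j(i)=\begin{cases}2&\text{if }i\le j<i+N,\\1&\text{otherwise.}\end{cases}$$
Consecutive sequences differ at one site. So the alignment is $1/N$-connected, and $N\mathcal P^*\le2N-k$. Also $X_0\equiv1$ and $\rho(X_0,X_M)=k/N$.

Call a site *displayed* if the bipartition it defines is a split of $T$. Every other site needs at least two changes. If $i<i'$ and $i\le N-k$, then the taxa $0,i,N,i+N$ show all four pairs of states at sites $i,i'$, so these sites are not both displayed. Thus, if more than one site is displayed, all displayed sites exceed $N-k$.

We claim that two consecutive sites $i,i+1>N-k$ cannot both be displayed. Otherwise the edges cutting off $\{0,\dots,i-1\}$, $\{i\}$ and $\{i+1,\dots,M\}$ meet at a vertex $v$. The first of these edges, $uv$, separates $0$ from $M$. By (4.2),
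$$S(Y_v)\ge G(Y_u,Y_v)\ge G(X_M,X_0)\ge S(X_0)-C\phi(k/N).$$
The second edge separates $i-1$ from $i$, so (4.2) gives $w(Y_v,X_i)\le w(X_{i-1},X_i)$. By Lemma 4.1, $\rho(Y_v,X_i)\le C\phi(1/N)$. Hence
$$S(Y_v)\le S(X_i)+C\phi(1/N)\le S(X_0)-g(1-k/N)+C\phi(1/N).$$
These bounds contradict each other if $\eta$ is small, depending only on $Q$, and $N$ is large.

So at most $\lceil k/2\rceil$ sites are displayed, and
$$\frac{\mathcal P(T)}{\mathcal P^*}\ge\frac{2N-\lceil k/2\rceil}{2N-k}\longrightarrow\frac{2-\eta/2}{2-\eta}>1\qquad(N\to\infty).\qquad\square$$

### 4.4. Models that are not fully symmetric

A *table* is a probability distribution $\nu$ on $[q]^2$ with positive entries. Its marginals are $\nu_1,\nu_2$. Let $A_t=\log K_t$, taken entrywise. For $(U,V)\sim\nu$ we have $G(U,V)=G(\nu):=\max_t\langle\nu,A_t\rangle$.

The function $G$ is convex and continuous on tables. Moreover, $A_t$ is continuous on $(0,\infty]$, and $\langle\nu,A_t\rangle\to-\infty$ as $t\to0$, locally uniformly in $\nu$. So if $\nu$ has a unique fitted distance $D(\nu)$, then the fitted distances of tables converging to $\nu$ converge to $D(\nu)$.

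**Lemma 4.9 (A longer edge with a better fit).** If the model is not fully symmetric, there are rational tables $\nu,\nu'$ with unique finite fitted distances such that $D(\nu')>D(\nu)$ and
$$G(\nu')>\max\{G(\nu),\ G(\nu_1\otimes\nu_2'),\ G(\nu_1'\otimes\nu_2)\}. \tag{4.4}$$

*Proof.* Let $\mathbf 1$ be the all-ones matrix. We first find $t\in(0,\infty)$ for which $A_t$, its derivative $\dot A_t$, and $\mathbf 1$ are linearly independent. As $t\to0$, for $i\ne j$,
$$A_t(i,i)=-\log\pi_i+O(t),\qquad\dot A_t(i,i)=O(1),$$
$$A_t(i,j)=\log t+\log(Q_{ij}/\pi_j)+O(t),\qquad\dot A_t(i,j)=1/t+O(1).$$
If no such $t$ exists, then $\dot A_t=\alpha_tA_t+\beta_t\mathbf 1$ for all small $t$. Subtracting a diagonal entry from an off-diagonal one shows that $|\alpha_t|\to\infty$. Subtracting two diagonal entries then shows that $\pi$ is uniform. Subtracting two off-diagonal entries shows that all rates are equal. This contradicts the hypothesis.

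Fix such a $t$, and put $\nu(i,j)=\pi_iP_t(i,j)$. By the information inequality, $t$ is the unique maximizer of $s\mapsto\langle\nu,A_s\rangle$, and $G(\nu)>0$. The second derivative at $t$ is $-I$, where $I=\sum_{i,j}\nu(i,j)\dot A_t(i,j)^2>0$. By the implicit function theorem, the fitted distance is unique and smooth near $\nu$. In a direction $\xi$ with $\langle\xi,\mathbf 1\rangle=0$,
$$\partial_\xi G=\langle\xi,A_t\rangle,\qquad\partial_\xi D=\langle\xi,\dot A_t\rangle/I.$$
By linear independence we can choose $\xi$ to make both positive. Take $\nu'=\nu+\varepsilon\xi$ with $\varepsilon>0$ small. The two product tables in (4.4) are then close to $\pi\otimes\pi$, where $G=0$ by Jensen's inequality. All the required inequalities are strict, so they survive a small perturbation to rational tables. □

**Lemma 4.10.** If the model is not fully symmetric, then some alignment has no ML tree satisfying (2.2).

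*Proof.* Take $\nu,\nu'$ from Lemma 4.9. Let $(U,V)\sim\nu$, $(U',V')\sim\nu'$, and uniform $J_1,J_2\in[m]$ be independent. Define taxa $a_0,\dots,a_m$ and $b_0,\dots,b_m$ by
$$X_{a_i}=\begin{cases}U'&\text{if }J_1\le i,\\U&\text{otherwise,}\end{cases}\qquad X_{b_j}=\begin{cases}V'&\text{if }J_2\le j,\\V&\text{otherwise.}\end{cases}$$
All probabilities are rational, so a finite alignment has this column distribution. The table of $(X_{a_i},X_{b_j})$ is a mixture of the four tables in (4.4). In particular $\rho(X_{a_i},X_{b_j})\ge c$. The table is $\nu$ for $(a_0,b_0)$ and $\nu'$ for $(a_m,b_m)$.

Suppose that for every $m$ some ML tree satisfies (2.2). Call an edge *short* if it separates two of the $a_i$ or two of the $b_j$. A short edge separates two consecutive taxa, whose Hamming distance is at most $1/m$. By (2.2) and Lemmas 4.1 and 4.2, it has $x_e=O(1/m)$.

An edge that is not short separates all the $a_i$ from all the $b_j$, so there is at most one. Since $T$ is binary, from any vertex we can reach a leaf in $O(\log m)$ steps without using that edge. Assign such a leaf to each vertex, assigning each leaf to itself. Every $Y_v$ is then within distance $O(\log m/m)$ of the sequence assigned to $v$.

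On the path from $a_0$ to $b_0$, choose an edge $e=uv$ such that $u$ is assigned some $a_i$ and $v$ is assigned some $b_j$. Along a subsequence, the table of $(Y_u,Y_v)$ converges to a mixture $\nu^*$ of the four tables. For large $m$ the edge $e$ is not short, because $x_e\ge c-o(1)$. It therefore separates $a_m$ from $b_m$, and (4.2) gives $G(\nu^*)\ge G(\nu')$. By convexity and (4.4), $\nu^*=\nu'$. Lemma 4.2 now gives
$$d_e\to D(\nu')>D(\nu)=D_{a_0b_0},$$
contradicting (2.2). □

### 4.5. Final analysis

*Proof of Theorem 2.1.* In the fully symmetric model, parametrize an edge by its probability of change $p\in[0,1-1/q]$, which increases strictly with its length. If $x=\rho(U,V)$, then
$$\mathbb E[-\log P_t(U,V)]=-(1-x)\log(1-p)-x\log\frac{p}{q-1}.$$
The unique minimizer is $p=\min(x,1-1/q)$. The minimum equals $-(1-p)\log(1-p)-p\log\frac p{q-1}$, which increases strictly on $[0,1-1/q]$. Thus $G=\log q-w$ is a strictly decreasing function of the fitted distance, and Lemma 4.2 gives (2.2). The second assertion is Lemma 4.10. □

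*Proof of Corollary 2.2.* Every edge separates a pair with $D_{ab}<\infty$, so all branch lengths are finite.

Fix $t\ge0$, and suppose that $k\ge1$ edges have $d_e>t$. Contract all other edges, and let $h$ be the number of resulting vertices that contain a taxon. The other vertices have degree at least three, so $2k\ge h+3(k+1-h)$. Hence $k<2(h-1)$. A spanning tree on $[n]$ has at least $h-1$ edges between different classes, and by (2.2) each has $D_{ab}>t$. Integrating over $t$ gives $\sum_ed_e\le2\operatorname{mst}(D)$.

Since $d_e$ is finite, (2.2) also gives $x_e\le\rho(X_a,X_b)$ for all pairs separated by $e$. The same count yields $\sum_ex_e\le2\operatorname{mst}(\rho)$. Walking around a most parsimonious tree shows that $\operatorname{mst}(\rho)\le2\mathcal P^*$. Now apply (4.1). □

*Proof of Theorem 2.3.* Part (i) follows from (4.1), Proposition 4.5 and Lemma 4.6. Part (ii) is Lemma 4.8. For (iii), Lemma 4.2 shows that $d_e$ is obtained from $x_e$ by the formula (2.1). Since $x_e\le C\delta$, we have $x_e\le d_e\le(1+C\delta)x_e$. The result follows from (4.1) and Proposition 4.5. □

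## Appendix A. Omitted proofs

*Proof of Lemma 4.1.* Put $\bar t=\min(t,1)$. The matrix $P_t$ is positive and continuous on $(0,\infty]$, and $P_t=\mathrm{Id}+tQ+O(t^2)$ near zero (see, e.g., [4]). Hence, uniformly in $t\in[0,\infty]$,
$$P_t(i,j)\asymp\bar t\quad(i\ne j),\qquad-\log P_t(i,i)\asymp\bar t. \tag{A.1}$$
If $x=0$, then the fitted distance and $w$ both vanish. Suppose that $x>0$, so that $t=0$ is not optimal. For $t>0$ put $s=\bar t/x$. By (A.1),
$$-C-\log s+c(1-x)s\ \le\ \frac{\mathbb E[-\log P_t(U,V)]-x\log(1/x)}{x}\ \le\ C-\log s+Cs. \tag{A.2}$$
Comparing with $t=x$ shows that a fitted distance satisfies $-\log s+c(1-x)s\le C$. This bounds $s$ away from zero, and it bounds $s$ above when $x\le1/2$. For $x>1/2$ we have $s\le2$ by definition. Thus $\bar t\asymp x$, and (A.2) gives $|w-\phi(x)|\le Cx$.

By (A.1), the diagonal entries of $P_t$ are bounded below. So $-\log P_t(i,j)\ge c$ for $i\ne j$, and therefore $w\ge cx$. Since also $\phi(x)\ge x$, the estimate $|w-\phi(x)|\le Cx$ implies $w\asymp\phi(x)$. □
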